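# A Sharp Square-Root Law for the Residuals of the Gu–Wang–Cho Hierarchical Fixed Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Gu, Wang, and Cho evaluates $n$ nonexpansive mappings at step $n$. We ask how many of their residuals are then guaranteed to be at most $\varepsilon\in(0,1)$, over all normalized Hilbert space problems with contraction constant $\lambda$. For every step sequence decreasing strictly to zero, this number is at most $(1+o(1))\varepsilon\sqrt{2n/(1-\lambda)}$ along a subsequence. Under a regularity condition on the inner parameters, steps asymptotic to $(\log\log n)/n$ can attain the constant, whereas steps of order $1/n$ cannot. Under the same condition, we characterize when worst-case residuals with varying index tend to zero. We also find their exact order for harmonic steps, apart from one critical parameter value.

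## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$\lambda$-contraction* if it is $\lambda$-Lipschitz with $\lambda\in[0,1)$. We write $F(T)$ for the fixed point set of $T$. For nonexpansive $T:C\to C$ and $S:C\to H$, the hierarchical fixed point problem asks for $x^*\in F(T)$ with
$$\langle x^*-Sx^*,x-x^*\rangle\ge0,\quad\forall x\in F(T).\tag{1.1}$$

Moudafi [1] approached (1.1) by a Krasnoselski–Mann iteration, and Cianciaruso et al. [2] by a two-step viscosity method. Yao et al. [3] allowed a nonself $\lambda$-contraction $f:C\to H$ and used
$$y_n=\beta_nSx_n+(1-\beta_n)x_n,\qquad x_{n+1}=P_C[\alpha_nf(x_n)+(1-\alpha_n)Ty_n].\tag{1.2}$$
Gu, Wang, and Cho [4] replaced $T$ by nonexpansive mappings $T_1,T_2,\ldots:C\to C$ with $F=\bigcap_iF(T_i)\neq\emptyset$. Their scheme is
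$$y_n=P_C[\beta_nSx_n+(1-\beta_n)x_n],\qquad x_{n+1}=P_C\Big[\alpha_nf(x_n)+\sum_{i=1}^nw_iT_iy_n\Big],\quad n\ge1.\tag{1.3}$$
Its distinctive feature is that one sequence supplies both the steps and the weights:
$$1=\alpha_0>\alpha_1>\cdots,\qquad\alpha_n\to0,\qquad w_i=\alpha_{i-1}-\alpha_i.\tag{1.4}$$
Suppose that $\beta_n\in(0,1)$, $\sum\alpha_n=\infty$, and $\sum|\beta_n-\beta_{n-1}|<\infty$. By [4, Theorems 3.1 and 3.5], $\{x_n\}$ converges strongly to the solution of a variational inequality on $F$ if either $\beta_n/\alpha_n\to0$ or
$$\lim_{n\to\infty}\frac{\beta_n}{\alpha_n}\in(0,\infty),\qquad\frac{w_n+|\beta_n-\beta_{n-1}|}{\alpha_n\beta_n}\to0,\qquad\sup_n\frac1{\alpha_n}\Big|\frac1{\beta_n}-\frac1{\beta_{n-1}}\Big|<\infty.\tag{1.5}$$
Both proofs rest on the fact that $\|x_n-T_ix_n\|\to0$ for each fixed $i$. No rate is stated.

For a single mapping, such residuals are well understood. Sabach and Shtern [5] proved an $O(1/n)$ bound for the viscosity method. Lieder [6] found the exact bound for Halpern's iteration, and Park and Ryu [7] showed that no deterministic method improves it. Dumitru and Leuştean [8] treated inexact variants. For countable families, weight-dependent rates for the different construction of $W$-mappings appear in [9]. We know of no sharp worst-case estimate for (1.3), and of no lower bound that covers all choices of its parameters.

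In this paper, we supply both. Fix $\lambda\in[0,1)$ and $\tau>0$. Call a problem $(H,C,f,S,\{T_i\},x_1)$, with $x_1\in C$, *normalized* if some $p\in F$ satisfies
$$\|x_1-p\|\le1,\qquad\|f(p)-p\|+\tau\|Sp-p\|\le1-\lambda.\tag{1.6}$$
Every problem with a $\lambda$-contraction $f$ becomes normalized after a change of scale. For given $\{\alpha_n\}$ and $\{\beta_n\}$, put
$$R_n(i)=\sup\|x_n-T_ix_n\|,\qquad N_n(\varepsilon)=\#\{i\ge1:R_n(i)\le\varepsilon\},\tag{1.7}$$
where the supremum is over all normalized problems. The worst problem may depend on $n$ and $i$. Our lower bounds on $R_n(i)$ hold for arbitrary $\beta_n\in[0,1]$. For upper bounds we assume that
$$\beta_n\to0,\qquad|\beta_n-\beta_{n-1}|\le\tau w_n,\quad\forall n\ge2.\tag{1.8}$$
This covers $\beta_n=\tau\alpha_n$ and $\beta_n=\tau\alpha_n^2/2$, whenever these lie in $[0,1]$.

We first prove that, for every sequence (1.4) and every $\varepsilon\in(0,1)$,
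$$\liminf_{n\to\infty}\frac{N_n(\varepsilon)}{\sqrt n}\le\varepsilon\sqrt{\frac2{1-\lambda}}.\tag{1.9}$$
Under (1.8), equality holds for an explicit sequence $\alpha_n\sim(\log\log n)/n$. It never holds if $\liminf n\alpha_n<\infty$. Under (1.5), the square root drops to a cube root, again with a sharp constant.

Assuming (1.8), we then characterize the sequences of pairs $(n,i)$, $i\ge2$, along which $R_n(i)\to0$. We use this to show that the lower and upper growth exponents of $N_n(\varepsilon)$, whose sum is always at most $1$, can equal $\theta$ and $1-\theta$ for any $\theta\in(0,1/2)$. Finally, for $\alpha_n=c/(n+c)$ with $(1-\lambda)c\ne1/2$, we determine $R_n(i)$ for $i\ge2$ up to factors independent of $n$ and $i$.

Several of our tools have precedents. The increment estimates adapt (3.8) and (3.43) of [4]. Shift operators are a standard source of lower bounds for fixed point iterations (see [10]). Passing from averages over final windows to the last iterate is an idea used by Shamir and Zhang [11]. The comparison of $\alpha_m$ with $\alpha_{m^2}$ behind (1.9) resembles Ermakov's convergence test [12].

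## 2. Preliminaries

We always assume (1.4) and $\beta_n\in[0,1]$. Thus $\sum_{i>n}w_i=\alpha_n$. For $1\le m\le n$, set
$$a_n=(1-\lambda)\alpha_n,\qquad\pi(m,n)=\prod_{k=m}^{n-1}(1-a_k),\qquad\sigma_n=\sum_{k=1}^{n-1}\pi(k+1,n).$$
Then $\sigma_1=0$ and $\sigma_{n+1}=(1-a_n)\sigma_n+1$. Since $\{a_n\}$ decreases, induction gives
$$\sigma_n\le\min\{n,1/a_n\},\qquad\sigma_n\le\sigma_{n+1}.\tag{2.1}$$
Since $1-a_k\ge w_1$ and $e^{-a/(1-a)}\le1-a\le e^{-a}$ for $a\in[0,1)$, we also have
$$\exp\Big(-\frac1{w_1}\sum_{k=m}^{n-1}\alpha_k\Big)\le\pi(m,n)\le\exp\Big(-\sum_{k=m}^{n-1}a_k\Big).\tag{2.2}$$
If $c_j\ge0$, $c=\sum c_j\in(0,\infty)$, and $\bar v=c^{-1}\sum c_jv_j$ for a bounded family $\{v_j\}\subset H$, then
$$\sum_jc_j\|v_j-\bar v\|^2=\sum_jc_j\|v_j\|^2-c\|\bar v\|^2.\tag{2.3}$$

**Lemma 2.1** (see [13]). *Let $s_n\ge0$ satisfy $s_n\le(1-t_n)s_{n-1}+t_ne_n$ for large $n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, and $e_n\to0$. Then $s_n\to0$.*

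In a normalized problem we always translate so that $p=0$. We write $G=\sum_{j\ge1}w_jT_j$. This is a nonexpansive self-mapping of $C$ with $G0=0$.

**Lemma 2.2.** *Assume (1.8), and let $M=2\tau+4$. In every normalized problem, the following hold.*

1. *$\|x_n\|\le1$, $\|f(x_n)\|\le1$, $\|y_n\|\le\|x_n\|+a_n$, $\|y_n-x_n\|\le(2\tau+1)\alpha_n$, and*
$$\alpha_n\|f(x_n)\|+(1-\alpha_n)\|y_n\|\le(1-a_n)\|x_n\|+a_n.\tag{2.4}$$
2. *$\|x_{n+1}-Gx_n\|\le M\alpha_n$.*
3. *$\|x_{n+1}-x_n\|\le(1-a_n)\|x_n-x_{n-1}\|+Mw_n$ for $n\ge2$.*
4. *For $1\le m\le k$ and $l\ge1$,*
$$\|x_{k+l}-x_k\|\le2\pi(m,k)+M\sum_{j=m}^{k-1}(\alpha_j-\alpha_{j+l})\pi(j+1,k).\tag{2.5}$$

*Proof.* Write (1.3) as $y_n=Y_nx_n$ and $x_{n+1}=\Phi_nx_n$. The mapping $Y_n$ is nonexpansive, so $\Phi_n$ is $(1-a_n)$-Lipschitz. By (1.8), we have $\beta_n\le\tau\alpha_n$ and $|\beta_k-\beta_l|\le\tau|\alpha_k-\alpha_l|$.

Let $x\in C$ with $\|x\|\le1$. By (1.6),
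$$\|f(x)\|\le\lambda\|x\|+\|f(0)\|\le1,\qquad\|Y_nx\|\le\|x\|+\tau\alpha_n\|S0\|\le\|x\|+a_n,$$
and $\tau\|Sx-x\|\le2\tau+1$. The first two estimates and (1.6) give
$$\|\Phi_nx\|\le\alpha_n\|f(x)\|+(1-\alpha_n)\|Y_nx\|\le(1-a_n)\|x\|+a_n\le1.$$
Assertion (1) follows by induction. Since $Gx\in C$, we have
$$\|\Phi_nx-Gx\|\le\alpha_n\|f(x)\|+\|Y_nx-x\|+\sum_{j>n}w_j\|T_jx\|\le M\alpha_n,$$
which is (2). For $k\le l$,
$$\|\Phi_kx-\Phi_lx\|\le(\alpha_k-\alpha_l)\|f(x)\|+\|Y_kx-Y_lx\|+\sum_{k<j\le l}w_j\|Y_lx\|\le M(\alpha_k-\alpha_l).$$
This gives (3), and also
$$\|x_{j+l+1}-x_{j+1}\|\le(1-a_j)\|x_{j+l}-x_j\|+M(\alpha_j-\alpha_{j+l}).$$
Iterating from $j=m$ proves (4). ∎

**Lemma 2.3.** *Assume (1.8), and fix a normalized problem and indices $n,i$. For $1\le L<n$, put*
$$\xi_k=T_ix_k-Gx_k,\qquad\bar\xi(L)=\frac1L\sum_{n-L<k\le n}\xi_k.$$
*Then*
$$\|x_n-T_ix_n\|\le\|x_{n+1}-x_n\|+M\alpha_n+2\max_{n-L<k\le n}\|x_n-x_k\|+\|\bar\xi(L)\|,\tag{2.6}$$
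$$\|\bar\xi(L)\|^2\le\frac1{w_iL}+\frac{2M\alpha_{n-L}}{w_i}.\tag{2.7}$$
*If $2L<n$ and $\|x_k-x_{k-L}\|\le\Delta$ for $n-L<k\le n+1$, then also*
$$\|\bar\xi(L)-\bar\xi(2L)\|^2\le\frac{\Delta^2+4ML\alpha_{n-2L}\Delta}{4w_iL}.\tag{2.8}$$

*Proof.* We have $x_n-T_ix_n=(x_n-Gx_n)-\xi_n$, and $T_i-G$ is $2$-Lipschitz. So (2.6) follows from Lemma 2.2(2).

Applying (2.3) to $v_j=T_jx-T_jy$ gives
$$w_i\|(T_i-G)x-(T_i-G)y\|^2\le\|x-y\|^2-\|Gx-Gy\|^2.\tag{2.9}$$
For nonnegative numbers, $A\ge d-e$ implies $A^2\ge d^2-2ed$. Hence (2.9) with $y=0$ and Lemma 2.2(2) yield
$$w_i\|\xi_k\|^2\le\|x_k\|^2-\|x_{k+1}\|^2+2M\alpha_k.$$
Summing over $n-L<k\le n$ and using the Cauchy–Schwarz inequality, we get (2.7).

In the same way, with $D_k=\|x_k-x_{k-L}\|$,
$$w_i\|\xi_k-\xi_{k-L}\|^2\le D_k^2-D_{k+1}^2+4M\alpha_{k-L}D_{k+1}.$$
Since $\bar\xi(L)-\bar\xi(2L)=(2L)^{-1}\sum_{n-L<k\le n}(\xi_k-\xi_{k-L})$, another summation proves (2.8). ∎

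The next two lemmas contain our examples. In both, $C=H$, $S=I$, and $p=0$, so $y_k=x_k$ whatever $\beta_k$ is.

**Lemma 2.4.** *For $n,i\ge2$,*
$$R_n(i)^2\ge\min\Big\{1,\ \frac1{2w_i\sigma_n(1+2w_i/w_1)}\Big\}.\tag{2.10}$$
*The bound is realized in $\mathbb R^2$ by a family in which only $T_1$ and $T_i$ differ from the identity.*

*Proof.* Let $\mu=1+2w_i/w_1$, and let $\rho>0$ be the square root of the right side of (2.10). Define $r=(r_1,r_2)$ by
$$r_1=\min\{\rho,\mu\rho^2\},\qquad r_2=(\rho^2-r_1^2)^{1/2}.$$
Take $x_1=(1,0)$, $f(x)=\lambda x+(1-\lambda)x_1$, and
$$T_1(s,t)=(s,0),\qquad T_ix=x-\min\Big\{1,\frac{2\max\{\langle r,x\rangle,0\}}{\rho^2}\Big\}r,\qquad T_j=I\quad(j\ne1,i).$$
The mapping $T_i$ preserves the coordinate orthogonal to $r$. It acts on the coordinate along $r$ by a continuous piecewise linear function with slopes $1,-1,1$. Thus every $T_j$ is nonexpansive and fixes $0$, and the problem is normalized.

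Write $x_k=(s_k,t_k)$. We claim that, for $k\le n$,
$$1-s_k\le w_ir_1\sigma_k,\qquad|t_k|\le w_ir_2/w_1.\tag{2.11}$$
This is clear for $k=1$. If it holds for some $k\le n$, then $s_k\ge1-w_i\mu\rho^2\sigma_n\ge1/2$, and so
$$2\langle r,x_k\rangle\ge r_1-(\mu-1)r_2^2\ge\rho^2.$$
For the last inequality, note that either $r_1=\mu\rho^2$, or else $r_1=\rho\ge\rho^2$ and $r_2=0$. Therefore $x_k-T_ix_k=r$, and (1.3) becomes
$$1-s_{k+1}=(1-a_k)(1-s_k)+w_ir_1\mathbf 1_{k\ge i},\qquad t_{k+1}=(1-a_k-w_1)t_k-w_ir_2\mathbf 1_{k\ge i}.$$
Since $0\le1-a_k-w_1\le1-w_1$, (2.11) follows for $k+1$. In particular, $\|x_n-T_ix_n\|=\|r\|=\rho$. ∎

For fixed $n$, put $q_0=\pi(1,n)$ and $q_k=a_k\pi(k+1,n)$ for $1\le k<n$, and write $q(J)=\sum_{k\in J}q_k$. Telescoping gives
$$\sum_{0\le k<m}q_k=\pi(m,n),\quad1\le m\le n.\tag{2.12}$$

**Lemma 2.5.** *Let $n\ge1$, $i\ge2$, and $h=\lceil1/w_i\rceil$. Let $J_1,J_2,\ldots$ be disjoint intervals in $\{0,\ldots,n-1\}$, each containing at most $h$ integers. Then*
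$$R_n(i)^2\ge c_0\sum_sq(J_s)^2,\qquad c_0=\tfrac12e^{-8/w_1}.\tag{2.13}$$

*Proof.* Let $H=\ell^2(\mathbb Z)$ and $(Ux)(s)=x(s-1)$. Let $E=\{1,\ldots,2h\}$ and $\psi=(2h)^{-1/2}\mathbf 1_E$. Put
$$v=\sum_{k=0}^{n-1}q_kU^{k+1-n}\psi,\qquad x_1=u=\frac v{\|v\|},\qquad f(x)=\lambda Ux+(1-\lambda)u.$$
Take $T_j=U$ for $j\ne i$, and $T_ix=\mathbf 1_{\mathbb Z\setminus E}\cdot Ux$. This problem is normalized, and (1.3) reads
$$x_{k+1}(s)=a_ku(s)+(1-a_k)\chi_k(s)x_k(s-1).$$
Here $\chi_k(s)=1-w_i/(1-a_k)$ if $k\ge i$ and $s\in E$, and $\chi_k(s)=1$ otherwise. For $k\ge i$ we have $1-a_k\ge w_1+w_i$. Hence always
$$\chi_k(s)\ge\frac{w_1}{w_1+w_i}\ge e^{-w_i/w_1}.$$

Unroll the recursion. All terms are nonnegative, and the factors $\chi$ in any one term are taken at distinct sites. So at most $2h$ of them differ from $1$. As $hw_i\le2$, we obtain, coordinatewise,
$$x_n\ge e^{-4/w_1}\sum_{k=0}^{n-1}q_kU^{n-1-k}u.$$
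Since $\langle T_ix_n,\psi\rangle=0$, it follows that
$$\|x_n-T_ix_n\|\ge\langle x_n,\psi\rangle\ge e^{-4/w_1}\langle u,v\rangle=e^{-4/w_1}\|v\|.$$
Finally,
$$\|v\|^2=\sum_{k,l}q_kq_l\max\Big\{0,1-\frac{|k-l|}{2h}\Big\}\ge\frac12\sum_sq(J_s)^2.\qquad∎$$

## 3. Main Results

Fix $\varepsilon\in(0,1)$. For $b\in(0,1]$, define
$$K_b=\Big(\frac{2b\varepsilon^2}{1-\lambda}\Big)^{1/(1+b)}.$$
The case $b=1$ of the first theorem is (1.9). It needs no assumption on the steps beyond (1.4).

**Theorem 3.1.** *Let $\{\alpha_n\}$ satisfy (1.4), let $\beta_n\in[0,1]$ be arbitrary, and let $b\in(0,1]$. If $b<1$, assume that $\inf_{n\ge1}n^b\alpha_n>0$. Then*
$$\liminf_{n\to\infty}\frac{N_n(\varepsilon)}{n^{b/(1+b)}}\le K_b.\tag{3.1}$$
*If $b=1$ and $\liminf_nn\alpha_n<\infty$, the inequality is strict.*

*Proof.* Let $w_1^*\ge w_2^*\ge\cdots$ be the decreasing rearrangement of the weights. Then
$$\alpha_m=1-\sum_{j\le m}w_j\ge\sum_{j>m}w_j^*.\tag{3.2}$$
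If $N_n(\varepsilon)>m$, then at least $m$ indices $i\ge2$ satisfy $R_n(i)\le\varepsilon<1$, and one of them has $w_i\le w_m^*$. By Lemma 2.4, for $n\ge2$,
$$N_n(\varepsilon)>m\quad\Longrightarrow\quad w_m^*\ge\frac1{2\varepsilon^2\sigma_n(1+2w_m^*/w_1)}.\tag{3.3}$$

We may suppose that the left side of (3.1) is positive. Let $\kappa>0$ be smaller than it, and put $Q=(\kappa/K_b)^{1+b}$. For $m\ge2$, set
$$\Lambda_m=\inf_{n\ge m}\frac{n^b}{\sigma_n}.$$
These numbers are finite and nondecreasing. They are positive by (2.1) and the hypothesis.

For large $j$, the integer $n=\lceil(j/\kappa)^{(1+b)/b}\rceil$ satisfies $n\ge j$ and $N_n(\varepsilon)>j$. Since $w_j^*\to0$, (3.3) gives
$$w_j^*\ge(1-o(1))\frac{\kappa^{1+b}\Lambda_j}{2\varepsilon^2j^{1+b}}.$$
Summing over $j>m$ and using (3.2) and (2.1), we get
$$\frac{m^b}{\sigma_m}\ge m^ba_m\ge(Q-o(1))\Lambda_m.\tag{3.4}$$
If $Q>1$, there are $Q'>1$ and $m_0$ such that $m^b/\sigma_m\ge Q'\Lambda_{m_0}$ for all $m\ge m_0$. Taking the infimum gives $\Lambda_{m_0}\ge Q'\Lambda_{m_0}$, which is impossible. Thus $Q\le1$, and (3.1) follows.

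Now let $b=1$ and $\liminf n\alpha_n<\infty$. By (2.2),
$$\sigma_{2n}\ge n\pi(n,2n)\ge ne^{-n\alpha_n/w_1}.$$
Hence $\Lambda=\lim_m\Lambda_m$ is finite. Take $0<\zeta<Q\Lambda$. By (3.4), $a_m\ge\zeta/m$ for large $m$, and then
$$\sigma_{m+1}-\frac{m+1}{1+\zeta}\le\Big(1-\frac\zeta m\Big)\Big(\sigma_m-\frac m{1+\zeta}\Big).$$
So $\sigma_m\le m/(1+\zeta)+O(1)$, which gives $\Lambda\ge1+\zeta$. Letting $\zeta\uparrow Q\Lambda$, we obtain $Q\le1-1/\Lambda$. Since $\Lambda$ does not depend on $\kappa$, (3.1) is strict. ∎

For slowly changing steps, the planar example of Lemma 2.4 has a matching upper bound.

**Theorem 3.2.** *Assume (1.4), (1.8), and $w_n/\alpha_n^2\to0$. There are numbers $\eta_n\to0$ such that*
$$R_n(i)\le(1+\eta_n)\sqrt{\frac{(1-\lambda)\alpha_n}{2w_i}},\quad1\le i\le n.\tag{3.5}$$
*Conversely, for all $n,i\ge2$,*
$$R_n(i)\ge\min\Bigg\{1,\ \Big(1+\frac{2w_i}{w_1}\Big)^{-1/2}\sqrt{\frac{(1-\lambda)\alpha_n}{2w_i}}\Bigg\}.\tag{3.6}$$

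*Proof.* Inequality (3.6) follows from (2.10) and (2.1).

For (3.5), define $d_1=2$ and $d_n=(1-a_n)d_{n-1}+Mw_n$. By Lemma 2.2(3), $\|x_{n+1}-x_n\|\le d_n$ in every normalized problem. The hypothesis implies $1/\alpha_n-1/\alpha_{n-1}\to0$, so $n\alpha_n\to\infty$ and $\sum a_n=\infty$. It also implies $w_n/\alpha_n=o(a_n)$. Thus, for large $n$,
$$\frac{d_n}{\alpha_n}=(1-a_n)\Big(1+\frac{w_n}{\alpha_n}\Big)\frac{d_{n-1}}{\alpha_{n-1}}+\frac{Mw_n}{\alpha_n}\le\Big(1-\frac{a_n}2\Big)\frac{d_{n-1}}{\alpha_{n-1}}+o(a_n).$$
Lemma 2.1 gives $d_n=o(\alpha_n)$.

Fix a normalized problem. Put $s=\|x_n\|$ and $z=(1-\alpha_n)^{-1}\sum_{j\le n}w_jT_jy_n\in C$. Then $\|z\|\le\|y_n\|\le s+a_n$ and
$$s-d_n\le\|x_{n+1}\|\le\alpha_n\|f(x_n)\|+(1-\alpha_n)\|z\|.$$
Together with (2.4), this yields
$$(1-\alpha_n)(\|y_n\|-\|z\|)\le a_n(1-s)+d_n.$$
For $i\le n$, (2.3) and the arithmetic–geometric mean inequality now give
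$$\begin{aligned}w_i\|T_iy_n-z\|^2&\le(1-\alpha_n)(\|y_n\|^2-\|z\|^2)\\&\le2a_n(s+a_n)\Big(1-s+\frac{d_n}{a_n}\Big)\le\frac{a_n}2\Big(1+a_n+\frac{d_n}{a_n}\Big)^2.\end{aligned}$$
Also, $\|x_{n+1}-z\|\le\alpha_n\|f(x_n)-z\|\le3\alpha_n$ and $\|T_iy_n-T_ix_n\|\le(2\tau+1)\alpha_n$. Therefore
$$\|x_n-T_ix_n\|\le d_n+M\alpha_n+\Big(1+a_n+\frac{d_n}{a_n}\Big)\sqrt{\frac{a_n}{2w_i}}.$$
Since $w_i\le1$ and $d_n+M\alpha_n=o(\sqrt{a_n})$, this proves (3.5). ∎

It follows that every constant in Theorem 3.1 is attained.

**Corollary 3.3.** *Let $n_0\ge16$. For $n\ge1$, take*
$$\alpha_n=(n+n_0)^{-b}\quad\text{if }0<b<1,\qquad\alpha_n=\frac{\log\log(n+n_0)}{n+n_0}\quad\text{if }b=1.$$
*If (1.8) holds, then $N_n(\varepsilon)\sim K_bn^{b/(1+b)}$. Moreover, for each $\kappa<K_b$ and all large $n$, one has $R_n(i)\le\varepsilon$ for every $i\le\kappa n^{b/(1+b)}$.*

*Proof.* These sequences satisfy (1.4). Their weights are eventually decreasing, with $w_i\sim bi^{-1-b}$ and $w_i\sim(\log\log i)/i^2$, respectively. In particular, $w_n/\alpha_n^2\to0$.

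Let $\kappa>0$ and $m=\lfloor\kappa n^{b/(1+b)}\rfloor$. Using $\log\log m\sim\log\log n$ when $b=1$, we find in both cases that
$$\frac{(1-\lambda)\alpha_n}{2w_m}\longrightarrow\varepsilon^2\Big(\frac\kappa{K_b}\Big)^{1+b}.$$
Let $n$ be large. If $\kappa<K_b$, then (3.5) gives $R_n(i)\le\varepsilon$ for all $i\le m$. If $\kappa>K_b$, then (3.6) gives $R_n(i)>\varepsilon$ for all $i\ge m$. ∎

The hypotheses of [4, Theorem 3.5] rule out the square-root order.

**Corollary 3.4.** *If (1.4) and (1.5) hold with $\beta_n\in(0,1)$, then*
$$\liminf_{n\to\infty}\frac{N_n(\varepsilon)}{n^{1/3}}\le\Big(\frac{\varepsilon^2}{1-\lambda}\Big)^{2/3},\qquad\liminf_{n\to\infty}n^{1/4}R_n(i)>0,\quad\forall i\ge2.$$
*There are parameters satisfying all hypotheses of [4, Theorem 3.5] for which the first inequality is an equality and $R_n(i)=O(n^{-1/4})$ for each $i$.*

*Proof.* By (1.5), $\beta_n/\alpha_n$ is bounded above and away from zero. Hence, for some constant $K$,
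$$\beta_n^{-2}-\beta_{n-1}^{-2}\le K\alpha_n(\beta_n^{-1}+\beta_{n-1}^{-1})=O(1).$$
It follows that $\inf_{n\ge1}\sqrt n\,\alpha_n>0$. The two inequalities now follow from Theorem 3.1 with $b=1/2$, (2.10), and (2.1).

For the last assertion, take $\alpha_n=(n+n_0)^{-1/2}$ and $\beta_n=\tau\alpha_n$, with $n_0\ge\max\{16,\tau^2\}$. Then $\sum\alpha_n=\infty$, the sequence $\{\beta_n\}$ decreases, and $w_n\sim\alpha_n^3/2$. So (1.5) and (1.8) hold, and Corollary 3.3 and (3.5) apply. ∎

We next drop the condition $w_n/\alpha_n^2\to0$. For $\delta>0$, put
$$\Sigma_\delta(n,i)=\sum_{\substack{1\le k<n\\\alpha_k\le\delta w_i}}\alpha_k.$$

**Theorem 3.5.** *Assume (1.4) and (1.8). Let $(n_j,i_j)$ be any sequence of pairs with $n_j\ge1$ and $i_j\ge2$. Then $R_{n_j}(i_j)\to0$ if and only if*
$$\Sigma_\delta(n_j,i_j)\to\infty,\quad\forall\delta>0.\tag{3.7}$$

*Proof.* Fix $n,i,\delta$, and write $\Sigma=\Sigma_\delta(n,i)$. Let $m$ be the smaller of $n$ and the first $k\ge1$ with $\alpha_k\le\delta w_i$. Then $\Sigma=\sum_{k=m}^{n-1}\alpha_k$.

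For necessity, let $h=\lceil1/w_i\rceil$ and $J=\{k:\max\{0,m-h\}\le k<m\}$. If $m\le h$, then $q(J)=\pi(m,n)$ by (2.12). If $m>h$, then $\alpha_k>\delta w_i$ on $J$, and so
$$q(J)=\pi(m,n)\big(1-\pi(m-h,m)\big)\ge\pi(m,n)\big(1-e^{-(1-\lambda)\delta}\big).$$
In either case, Lemma 2.5 and (2.2) give
$$R_n(i)\ge\sqrt{c_0}\,\big(1-e^{-(1-\lambda)\delta}\big)e^{-\Sigma/w_1}.$$
Thus (3.7) is necessary.

For sufficiency, let $\delta<1/4$ and suppose that $\Sigma>1$. Then $m<n$ and $\alpha_m\le\delta w_i$. Put $L=\lceil1/(w_i\sqrt\delta)\rceil$. We have $L\alpha_m\le2\sqrt\delta<1$, and hence $n-L>m$. For $n-L\le k\le n$ and $1\le l\le L$,
$$\sum_{j=m}^{k-1}\alpha_j\ge\Sigma-1,\qquad\sum_{j\ge m}(\alpha_j-\alpha_{j+l})\le l\alpha_m\le2\sqrt\delta.$$
So (2.5) gives
$$\|x_{k+l}-x_k\|\le2e^{-(1-\lambda)(\Sigma-1)}+2M\sqrt\delta.$$
From (2.6) and (2.7), we conclude that
$$R_n(i)\le6e^{-(1-\lambda)(\Sigma-1)}+6M\sqrt\delta+M\delta+\big(\sqrt\delta+2M\delta\big)^{1/2}.$$
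Take $(n,i)=(n_j,i_j)$, let $j\to\infty$, and then let $\delta\to0$. ∎

*Remark 3.6.* For a fixed index $i\ge2$ and $n\to\infty$, (3.7) is exactly the assumption $\sum\alpha_n=\infty$ of [4]. For growing indices it can be much stronger. If $\alpha_n=1/((n+2)\log(n+2))$, then summation shows that (3.7) holds along $(n,i_n)$ precisely when $\log i_n/\log n\to0$.

The lower limit in (1.9) cannot be replaced by an upper limit. The next theorem gives the exact cost, in exponents, of exceeding the square root along a subsequence. Put
$$\underline\theta=\liminf_{n\to\infty}\frac{\log(1+N_n(\varepsilon))}{\log n},\qquad\overline\theta=\limsup_{n\to\infty}\frac{\log(1+N_n(\varepsilon))}{\log n}.$$

**Theorem 3.7.** *For every sequence (1.4) and arbitrary $\beta_n\in[0,1]$,*
$$\underline\theta+\overline\theta\le1.\tag{3.8}$$
*For each $\theta\in(0,1/2)$, there is a sequence (1.4) such that $\underline\theta=\theta$ and $\overline\theta=1-\theta$ whenever (1.8) holds.*

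*Proof.* By (3.2), $\alpha_m\ge mw_{2m}^*$. Hence (3.3) and (2.1) provide $c>0$ such that, for $n\ge2$ and $m\ge1$,
$$N_n(\varepsilon)>2m\quad\Longrightarrow\quad\alpha_m\ge cm\max\{1/n,\alpha_n\}.\tag{3.9}$$
Thus $\alpha_m=O(m^{-b})$ with $b\ge0$ implies $\overline\theta\le1/(1+b)$. Taking $b=0$ gives $\overline\theta\le1$ and settles the case $\underline\theta=0$.

Otherwise, choose $b>0$ and $\vartheta$ with $b/(1+b)<\vartheta<\underline\theta$. For large $n$, the integer $m=\lceil n^\vartheta\rceil$ satisfies $m<n$ and $N_n(\varepsilon)>2m$. By (3.9), for large $n$,
$$n^b\alpha_n\le\frac{n^b}{cm^{1+b}}\,m^b\alpha_m\le m^b\alpha_m.$$
By induction, $\{n^b\alpha_n\}$ is bounded. Hence $\overline\theta\le1-b/(1+b)$. Letting $b/(1+b)\uparrow\underline\theta$ proves (3.8).

For the construction, put $b=\theta/(1-\theta)\in(0,1)$, $\nu_0=1$, and $\nu_{j+1}=2^{\nu_j}$. Define
$$\alpha_n=\tfrac12\nu_j^{\,b-1}n^{-b},\quad\nu_j\le n<\nu_{j+1}.$$
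Then $\alpha_n\ge1/(2n)$, and $\{n^b\alpha_n\}_{n\ge1}$ is nonincreasing. In particular, (1.4) holds and $w_i\ge b\alpha_i/i$ for $i\ge2$. Fix $\eta\in(0,1)$.

First, let $2\le i\le n^{(1-\eta)^2\theta}$ and $k\ge n^{1-\eta}$. Since $(1+b)\theta=b$,
$$\frac{\alpha_k}{w_i}\le\frac{i^{1+b}}{bk^b}\le\frac1b\,n^{-b\eta(1-\eta)}\to0.$$
Also, $\sum_{n^{1-\eta}\le k<n}\alpha_k\to\infty$. Apply Theorem 3.5 to the index in this range at which $R_n(i)$ is largest. It gives $\underline\theta\ge(1-\eta)^2\theta$.

Second, let $n=\lceil\nu_j^{1+\eta}\rceil$, $2\le i\le\nu_j^{(1-\eta)(1-\theta)}$, and $k\ge\nu_j$. Then $\alpha_i\ge i^{-b}/(2\nu_{j-1})$ and $\alpha_k\le1/(2\nu_j)$. Since $(1+b)(1-\theta)=1$,
$$\frac{\alpha_k}{w_i}\le\frac{\nu_{j-1}}{b\nu_j^\eta}\to0.$$
Again $\sum_{\nu_j\le k<n}\alpha_k\to\infty$, so Theorem 3.5 gives $\overline\theta\ge(1-\eta)(1-\theta)/(1+\eta)$.

Letting $\eta\to0$, we get $\underline\theta\ge\theta$ and $\overline\theta\ge1-\theta$. By (3.8), both are equalities. ∎

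Our last theorem treats harmonic steps, which Theorem 3.2 does not cover. In it, $A\lesssim B$ means $A\le KB$ with $K$ depending only on $c,\lambda,\tau$, and $A\asymp B$ means $A\lesssim B\lesssim A$.

**Theorem 3.8.** *Let $\alpha_n=c/(n+c)$ with $c>0$, and assume (1.8). Put $\gamma=(1-\lambda)c$. For $n\ge1$ and $i\ge2$, write $t=\min\{1,i^2/n\}$. Then*
$$R_n(i)\asymp t^{\min\{\gamma,1/2\}}\quad\text{if }\gamma\ne\tfrac12,\tag{3.10}$$
$$\sqrt{t\log(2/t)}\lesssim R_n(i)\lesssim\sqrt t\,\log(2/t)\quad\text{if }\gamma=\tfrac12.\tag{3.11}$$
*In particular, $R_n(i)\lesssim i/\sqrt n$ holds for all such $n,i$ if and only if $(1-\lambda)c>1/2$.*

*Proof.* Let $h=\lceil1/w_i\rceil$. Since $w_i\asymp i^{-2}$ and $\log(1-a_k)=-\gamma/k+O(k^{-2})$, we have
$$h\asymp i^2,\qquad\pi(m,k)\asymp(m/k)^\gamma,\qquad q_k\asymp(k+1)^{\gamma-1}n^{-\gamma}.$$

We begin with the lower bounds. If $n\le h$, Lemma 2.5 with the single interval $\{0,\ldots,n-1\}$ gives $R_n(i)\gtrsim1$. If $n>h$, then $t\asymp h/n$, and we use $J_s=\{(s-1)h,\ldots,sh-1\}$ for $1\le s\le n/h$. Since $q(J_s)\asymp(h/n)^\gamma s^{\gamma-1}$,
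$$R_n(i)^2\gtrsim t^{2\gamma}\sum_{1\le s\le n/h}s^{2\gamma-2}.$$
The right side has order $t^{2\gamma}$, $t\log(2/t)$, or $t$, according as $\gamma<1/2$, $\gamma=1/2$, or $\gamma>1/2$.

We turn to the upper bounds. Since $R_n(i)\le2$, we may assume that $n\ge4h$. Put $g=\min\{\gamma,3/4\}$. For $1\le l\le k$, (2.5) with $m=l$ gives
$$\|x_{k+l}-x_k\|\lesssim\Big(\frac lk\Big)^g+\sum_{j\ge l}\frac l{j^2}\Big(\frac jk\Big)^g\lesssim\Big(\frac lk\Big)^g.\tag{3.12}$$
Let $L_s=2^sh$, and let $s_*$ be the largest $s\ge0$ with $L_s\le n/4$. Then $2^{s_*}\asymp1/t$. By (2.6), (2.7), and (3.12),
$$\|x_n-T_ix_n\|\lesssim t^g+\|\bar\xi(L_0)\|,\qquad\|\bar\xi(L_{s_*})\|\lesssim\sqrt t.$$
For $s<s_*$, (3.12) lets us apply (2.8) with $L=L_s$ and $\Delta\lesssim(L_s/n)^g$. Since $L_s\alpha_{n-2L_s}\lesssim L_s/n\le(L_s/n)^g$, we get
$$\|\bar\xi(L_s)-\bar\xi(L_{s+1})\|\lesssim\frac{(L_s/n)^g}{\sqrt{w_iL_s}}\lesssim t^g2^{s(g-1/2)}.$$
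Adding these estimates yields
$$R_n(i)\lesssim\sqrt t+t^g\sum_{s=0}^{s_*}2^{s(g-1/2)}.$$
Summing the geometric series gives the upper bounds in (3.10) and (3.11). ∎

*Remark 3.9.* For fixed $i$ and $\gamma<1$, combining (3.8) and (3.14) of [4] gives the rate $n^{-\gamma/2}$, which Theorem 3.8 strictly improves. At $\gamma=1/2$, our two bounds differ by a factor $\sqrt{\log(2/t)}$. We do not determine the exact order there.

*Remark 3.10.* The bound (1.9) is specific to the scheme (1.3)–(1.4). Let $z_n$ be the result of $n$ Halpern steps for $\overline T=m^{-1}\sum_{i\le m}T_i$, started and anchored within distance $1$ of $p\in F$. With the steps of [6], one has $\|z_n-\overline Tz_n\|\le2/(n+1)$ and $\|z_n-p\|\le1$. Hence
$$\sum_{i\le m}\|z_n-T_iz_n\|^2\le2m\langle z_n-\overline Tz_n,z_n-p\rangle\le\frac{4m}{n+1}.$$
So the choice $m=\lfloor\varepsilon^2n/4\rfloor$ makes $m$ residuals at most $\varepsilon$. Restarting with doubled run lengths, and reporting the last completed run, keeps a count of order $\varepsilon^2n$ at all large times. This comparison concerns residuals only, and not the selection of a hierarchical solution.
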